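# FEASIBLE ARCS WITH PRESCRIBED VELOCITY AND ACCELERATION: ERROR BOUNDS AND REVERSIBLE CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a finite-dimensional system $g(x)\in C$, with $g$ of class $C^2$ and $C$ closed and convex. Robinson constructed $C^2$ feasible arcs with prescribed first and second derivatives at a regular point. We replace regularity by an error bound, required only in a thin region about the prescribed parabola.

Call $C$ *reversible* if its second-order tangent sets in opposite directions agree whenever both are nonempty. Suppose that $C$ is a finite product of closed convex sets, each either $C^2$-cone reducible or else reversible and definable in an o-minimal structure. Under the error bound, we show that every velocity and acceleration allowed by the second-order linearization belong to a $C^2$ feasible arc. For definable $C$, reversibility is also necessary if this is to hold for all systems with values in $C\times C$. The arc theorem holds for polyhedral, second-order, semidefinite, hyperbolicity, $p$-norm, power and exponential cones, and it fails for a product of two copositive cones of order at least two.

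## SIGNIFICANCE AND EXPLANATION

Derivatives of the constraints predict the velocities and accelerations with which one can leave a feasible point. When distance to the feasible set is bounded by a multiple of the constraint violation, these predictions are known to be attained by sequences of feasible points. Such points need not lie on any feasible path with continuous acceleration.

This paper shows that such a path does exist for the usual constraints of nonlinear and conic programming. Among convex sets described by polynomials, exponentials and logarithms, it identifies exactly those that can be used repeatedly in a system without destroying this conclusion.

## 1. Introduction: the error bound and reversibility

Let $g$ be a $C^2$ function from an open set $\Omega\subset\mathbb R^n$ to $\mathbb R^m$, and let $C\subset\mathbb R^m$ be closed and convex. Write $F$ for the solution set of

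$$g(x)\in C, \tag{1.1}$$

and fix $x_0\in F$. A pair $(d,s)$ is *realized* if there is a $C^2$ arc $w:[0,\beta]\to F$, $\beta>0$, with $w(0)=x_0$, $\dot w(0)=d$ and $\ddot w(0)=s$.

For $z\in C$, the second-order tangent set is

$$T^2_C(z,d):=\Big\{s \;\Big|\; \liminf_{t\downarrow0}t^{-2}\operatorname{dist}(z+td+\tfrac12t^2s,\,C)=0\Big\}. \tag{1.2}$$

By Taylor's theorem, a realized pair satisfies

$$g'(x_0)s+g''(x_0)dd\in T^2_C\big(g(x_0),g'(x_0)d\big). \tag{1.3}$$

Our subject is the converse. Robinson [15, Th. 2.3] proved a converse for systems $H(x)=0$, $x\in Q$, with $Q$ convex, $d\in Q-x_0$, and $s$ in the relative interior of the tangent cone $T_Q(x_0)$. He assumed that $x_0$ is *regular*, meaning that $H'(x_0)T_Q(x_0)$ is the whole range space. We shall use a weaker hypothesis. Put

$$p(t):=x_0+td+\tfrac12t^2s,\qquad W_\gamma:=\{x \mid |x-p(t)|<\gamma t^2\text{ for some }t\in(0,\gamma)\}.$$

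**DEFINITION:** The system (1.1) has an *error bound along* $(d,s)$ if there are $\kappa,\gamma>0$ such that

$$\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(g(x),C)\quad\text{for all }x\in W_\gamma. \tag{1.4}$$

The same inequality on a full neighborhood of $x_0$ is called *metric subregularity*. It follows from regularity [14]. Its directional version [9] in the direction $d$ already implies (1.4).

Two examples show what is involved. First, let $f_1,\dots,f_4$ be $C^2$ functions with $\max(f_1,f_2)\le\min(f_3,f_4)$, and consider the four inequalities

$$\max\{f_1(x_1),f_2(x_1)\}\le x_2\le\min\{f_3(x_1),f_4(x_1)\}.$$

This system is metrically subregular, but it is not regular where the two bounds meet. They may meet and separate infinitely often, and each may have infinitely many corners. A feasible $C^2$ arc has to pass between all of these.

Second, let $C_0:=\{(\xi,\eta)\mid\eta\ge\max(\xi,0)^2\}$ and consider

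$$(x_1,x_2)\in C_0,\qquad(-x_1,\,x_1^2-x_2)\in C_0.$$

This system is also metrically subregular, but its solution set is the curve $x_2=\max(x_1,0)^2$, whose curvature jumps. The cause is that $C_0$ has different finite curvatures on the two sides of the origin. The next definition excludes this.

**DEFINITION:** $C$ is *reversible at* $z\in C$ if $T_C^2(z,d)=T_C^2(z,-d)$ for every $d$ for which both sets are nonempty. It is *reversible* if this holds at each of its points.

We use two standard classes of sets. A *reduction* of $C$ at $z$ is a representation $C=\Xi^{-1}(K)$, valid near $z$, in which $K$ is closed and convex, $\Xi$ is $C^2$, $\Xi(z)=0$, and $\Xi'(z)$ is onto. The set $C$ is *cone reducible* if at each point it has a reduction with $K$ a pointed cone. Polyhedra, second-order cones and positive semidefinite cones are cone reducible [4, §3.4.4].

A set is *definable* if it is definable in an o-minimal expansion of the real field [6]. Examples are the semialgebraic sets and, more generally, the sets described by finitely many inequalities in polynomials, exponentials and logarithms [16]. We need these facts from [6]:

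- First-order formulas in definable sets yield definable sets.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,\tau_1)$ is $C^2$ and monotone on some interval $(0,\tau_2)$.

In particular, for definable $C$ the lower limit in (1.2) is a limit. Also, a bounded definable function $\varphi$ has a limit as $\tau\downarrow0$, and

$$\tau\dot\varphi(\tau)\to0,\qquad\tau^2\ddot\varphi(\tau)\to0. \tag{1.5}$$

Indeed, each component of $\tau\dot\varphi$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $\varphi$ unbounded. Applying this conclusion to $\tau\dot\varphi$ gives the second assertion.

Call $C$ *admissible* if it is a finite Cartesian product of closed convex sets, each either cone reducible or both definable and reversible.

**PROPOSITION 1.1:** *An admissible set $C$ is reversible, and for each $s\in T_C^2(z,d)$ one has $\operatorname{dist}(z+td+\frac12t^2s,C)=o(t^2)$ as $t\downarrow0$.*

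**PROOF:** The second assertion implies that the second-order tangent set of a product is the product of those of its factors. Thus it suffices to treat one factor, and only the cone reducible case needs an argument.

In any reduction, $\operatorname{dist}(y,C)$ and $\operatorname{dist}(\Xi(y),K)$ are bounded by multiples of each other near $z$. Hence

$$s\in T_C^2(z,d)\iff\Xi'(z)s+\Xi''(z)dd\in T_K^2(0,\Xi'(z)d). \tag{1.6}$$

Call $K$ *sharp* if the two sets $T_K^2(0,\pm\bar d)$ are both nonempty only for $\bar d=0$. By (1.6), a reduction to a sharp set makes $C$ reversible at $z$.

If $K$ is a cone, then $\operatorname{dist}(t\bar d+\frac12t^2\bar s,K)=t\operatorname{dist}(\bar d+\frac12t\bar s,K)$. Thus $\bar s\in T_K^2(0,\bar d)$ exactly when $\bar d\in K$ and $\bar s\in T_K(\bar d)$, and the distance is then $o(t^2)$. In particular a pointed cone is sharp. Both assertions follow. ∎

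In Section 2 we prove that, for admissible $C$ and under (1.4), condition (1.3) characterizes the realized pairs. In Section 3 we show that for definable $C$ this conclusion holds for all systems with values in $C\times C$ if and only if $C$ is reversible. We then remove regularity from Robinson's theorem, for arbitrary convex $Q$, in favor of an error bound. Finally, we examine the standard cones.

The closest earlier results are of three kinds.

The second-order tangent set of $F$ itself is described by (1.3) under regularity (Cominetti [7]), under metric subregularity (Mohammadi, Mordukhovich and Sarabi [13]), and under directional subregularity (Gfrerer, Ye and Zhou [9, Prop. 5], who credit Penot with the directional approach). These results supply feasible points $p(t)+o(t^2)$, with no smoothness in $t$.

Twice differentiable feasible arcs have been constructed under constant rank conditions, for cone reducible constraints in [3] and most recently for nonlinear programs in [2]. Those constructions keep the arc on a level manifold of selected constraints. That additional conclusion depends on the rank hypotheses, and we do not claim it.

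Finally, Lewis, Nicolae and Tian [11] join nearby points of amenable or prox-regular sets by nearly straight $C^1$ paths, and Le [10] realizes second-order tangents of analytic sets by curve selection. Curve selection cannot be applied to our $F$, since $g$ is an arbitrary $C^2$ function even when $C$ is definable.

## 2. A curvature estimate; construction of feasible arcs

We shall first construct a feasible arc with Lipschitz derivative (a $C^{1,1}$ arc), and then repeatedly halve the discontinuities of its acceleration. For this we must compare the curvature of $F$ at a point with the acceleration of a parabola leading to that point.

Let $z\in S$, and let $\mathcal N$ be a set of pairs $(x,\nu)$ with $x\in S$. We say that $(S,\mathcal N)$ satisfies the *secant estimate at* $z$ if for each vector $d$ and each $R,\varepsilon>0$ there is $\tau_0>0$ such that

$$\langle\nu,y-x\rangle\le h^2\big(\tau^{-2}\langle\nu,x-z-\tau d\rangle+\varepsilon\big) \tag{2.1}$$

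whenever $(x,\nu)\in\mathcal N$, $y\in S$, $0<\tau\le\tau_0$, and

$$|h|\le\tau^2,\qquad|x-z-\tau d|\le R\tau^2,\qquad|y-x-hd|\le R\tau|h|. \tag{2.2}$$

For a convex set $C$ we always use the pairs $(x,\lambda)$ with $\lambda$ in the normal cone $N_C(x)$ and $|\lambda|\le1$. Since $\varepsilon$ is arbitrary, any other positive bound on $|\lambda|$ gives the same property.

**LEMMA 2.1:** *Let $z\in F$ and $\kappa>0$, and suppose $C$ satisfies the secant estimate at $g(z)$. Then $F$ satisfies it at $z$ for the pairs $(x,g'(x)^*\lambda)$ with $x\in F$, $\lambda\in N_C(g(x))$ and $|\lambda|\le\kappa$.*

**PROOF:** As $\tau\downarrow0$ we have, uniformly under (2.2),

$$\begin{aligned}g(x)-g(z)-\tau g'(z)d&=g'(x)(x-z-\tau d)+\tau^2\big[\tfrac12g''(z)dd+o(1)\big],\\ g(y)-g(x)&=g'(x)(y-x)+h^2\big[\tfrac12g''(z)dd+o(1)\big].\end{aligned}$$

The first quantity is $O(\tau^2)$, and the second is $hg'(z)d+O(\tau|h|)$. We may therefore apply the estimate for $C$ to $g(x)$, $g(y)$ and $\lambda$, with direction $g'(z)d$ and tolerance $\varepsilon/2$. The terms containing $g''(z)dd$ cancel, and (2.1) results for small $\tau$. ∎

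**LEMMA 2.2:** *An admissible set satisfies the secant estimate at each of its points.*

**PROOF:** The estimates for the factors of a product can be added, so we consider one factor.

A closed convex cone $K$ satisfies the estimate at $0$. Indeed, if $d\notin K$ then no $x\in K$ satisfies (2.2) for small $\tau$. If $d\in K$ and $\lambda\in N_K(x)$, then

$$\langle\lambda,y-x\rangle\le0\le-\tau\langle\lambda,d\rangle=\langle\lambda,x-\tau d\rangle.$$

In a reduction, each normal to $C$ at a point $x$ near $z$ has the form $\Xi'(x)^*\mu$, with $\mu\in N_K(\Xi(x))$ and $|\mu|$ bounded by a fixed multiple of the length of that normal. Lemma 2.1 thus settles the cone reducible case.

Now let $C$ be definable, and suppose the estimate fails for some $z,d,R,\varepsilon$. The values of $\tau$ at which (2.1) is violated form a definable set accumulating at $0$, so they contain an interval $(0,\tau_1)$. Select violating data $x(\tau),\lambda(\tau),y(\tau),h(\tau)$ definably. After decreasing $\tau_1$, these functions are $C^2$.

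The functions $\xi(\tau):=\tau^{-2}(x(\tau)-z-\tau d)$ and $\lambda(\tau)$ are bounded. Let $\xi_0$ and $\lambda_0$ be their limits. By (1.5),

$$\dot x(\tau)=d+O(\tau),\qquad\ddot x(\tau)\to2\xi_0,\qquad\dot\lambda(\tau)=o(1/\tau).$$

The function $\langle\lambda(\tau),x(\cdot)\rangle$ is greatest at $\tau$, so $\langle\lambda(\tau),\dot x(\tau)\rangle=0$. With $h=h(\tau)$ this gives

$$\langle\lambda(\tau),x(\tau+h)-x(\tau)\rangle=h^2\big(\langle\lambda_0,\xi_0\rangle+o(1)\big).$$

Moreover, $y(\tau)-x(\tau+h)=O(\tau|h|)$. Since $\lambda(\tau+h)$ is normal to $C$ at $x(\tau+h)$,

$$\langle\lambda(\tau),y(\tau)-x(\tau+h)\rangle\le\langle\lambda(\tau)-\lambda(\tau+h),\,y(\tau)-x(\tau+h)\rangle=o(h^2).$$

Adding the last two displays yields (2.1) for small $\tau$, contrary to the choice of the data. ∎

The next lemma corrects an almost feasible arc by means of a penalty of small slope. The use of a bounded penalty and a maximum principle to control second derivatives is an idea from the obstacle problem, due to Lewy and Stampacchia [12].

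A unit vector $\nu$ will be called a *unit normal* to a closed set $S$ at $x$ if $x$ is a nearest point of $S$ to $x+D\nu$ for some $D>0$. We write $\|\cdot\|$ for the essential supremum norm.

**LEMMA 2.3:** *For $M\ge1$ and $0<\Lambda\le1$ there is $\rho=\rho(M,\Lambda)>0$ with the following property.*

*Let $S\subset\mathbb R^n$ be closed, let $J=[\alpha,\beta]$ with $0<\beta-\alpha\le1$, and let $\ell(t)$ be either $t-\alpha$ or $(t-\alpha)(\beta-t)/(\beta-\alpha)$. Let $w:J\to\mathbb R^n$ be $C^{1,1}$ and let $\sigma:J\to\mathbb R^n$ be continuous, with $\|\dot w\|,\|\ddot w\|,\|\sigma\|\le M$ and with $\sigma=\ddot w$ near each zero of $\ell$. Assume that*

(i) $\operatorname{dist}(w(t),S)\le\Lambda\rho^2\ell(t)^2/4$ *on $J$.*

*Assume also that for each $t\in(\alpha,\beta)$, each $x\in S$ with $|x-w(t)|\le\Lambda\ell(t)^2/32$, each unit normal $\nu$ at $x$, and each $y\in S$,*

(ii) $\langle\nu,y-x\rangle\le M|y-x|^2$;

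(iii) $\langle\nu,y-x\rangle\le\frac12h^2(\langle\nu,\sigma(t)\rangle+\Lambda/4)$ *if $0<h\le\ell(t)^2$ and $|y-x-h\dot w(t)|\le\ell(t)h$.*

*Then there are a $C^{1,1}$ arc $v:J\to S$ and a continuous function $b$ on $J$ such that*

$$\|\ddot v-b\|\le4\Lambda,\qquad\|b-\sigma\|\le2(\|\sigma-\ddot w\|+\Lambda),$$

*and such that $v=w$, $\dot v=\dot w$ and $b=\sigma$ at each zero of $\ell$.*

**PROOF:** We take $\rho\le1/4$, and decrease it below in a way depending only on $M$ and $\Lambda$. Constants implied by $O(\cdot)$ depend only on $M$. Put

$$r:=\rho\ell,\qquad f:=\sigma-\ddot w,\qquad N:=\|f\|+\Lambda\le3M.$$

The function $r$ is concave, with $r\le\rho$ and $|\dot r|\le\rho$.

*The variational problem.* Choose $e_\beta$ so that $w(\beta)+e_\beta$ is a nearest point of $S$ to $w(\beta)$. By (i), $|e_\beta|\le\Lambda r(\beta)^2/4$. Minimize

$$\int_J\Big[\tfrac12|\dot e|^2+\frac{|e|^2}{2r^2}+\langle f,e\rangle+\Lambda\operatorname{dist}(w+e,S)\Big]dt$$

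over $e\in H^1(J;\mathbb R^n)$ with $e(\alpha)=0$ and $e(\beta)=e_\beta$. The functional is finite at the affine function with these end values. It is coercive and, by Fatou's lemma, weakly lower semicontinuous. Let $e$ be a minimizer, and put $v:=w+e$.

The distance function has Lipschitz constant $1$. Variations with compact support in $(\alpha,\beta)$ therefore give, in the sense of distributions,

$$\ddot e=r^{-2}e+f+q,\qquad\|q\|\le\Lambda. \tag{2.3}$$

Equivalently, $\ddot v=\sigma+r^{-2}e+q$.

*Bounds for $e$.* We claim that if $A_0\ge\Lambda$, $A_1\ge0$, and $|f+q|\le A_0+A_1r$ almost everywhere, then

$$|e|\le\theta:=2A_0r^2+2A_1r^3. \tag{2.4}$$

This holds at both ends of $J$. Also, $\ddot\theta\le4A_0\rho^2+12A_1\rho^2r\le A_0+A_1r$. On a component of the open set where $|e|>\theta$ we have, almost everywhere,

$$\frac{d^2}{dt^2}|e|\ge\frac{\langle e,\ddot e\rangle}{|e|}\ge\frac{|e|}{r^2}-(A_0+A_1r)\ge\ddot\theta.$$

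Thus $|e|-\theta$ would be positive and convex on that component and zero at its ends, which is impossible. This proves (2.4).

Taking $A_0=N$ and $A_1=0$ gives $|e|\le2Nr^2$, and then $\|\ddot e\|\le3N$. Hence $e$ is $C^{1,1}$ on $J$, and $e=\dot e=0$ at the zeros of $\ell$. Taylor's formula on $[t-r(t),t]\subset J$ gives $\dot e=O(r)$.

Since $f$ vanishes near the zeros of $\ell$, we may also take $A_0=\Lambda$ with $A_1$ large. Thus $|e|\le3\Lambda r^2$ on a neighborhood $U$ of those zeros. Let $\psi:J\to[0,1]$ be continuous, equal to $0$ near the zeros and to $1$ outside $U$. Then $b:=\sigma+\psi r^{-2}e$ has all the stated properties. It remains to prove that $v$ lies in $S$.

*Feasibility.* Suppose that $\operatorname{dist}(v(\cdot),S)$ has a positive maximum $D$. It is attained at some $t\in(\alpha,\beta)$, and $D=O(r^2)$. Here and below, functions without arguments are evaluated at $t$. Let $x$ be a nearest point of $S$ to $v(t)$, and put $\nu:=(v(t)-x)/D$.

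For every point $v_1$ sufficiently near $v(t)$, the nearest points of $S$ to $v_1$ lie within $O(r^2)$ of $w(t)$. For small $\rho$, hypotheses (ii) and (iii) apply to them. If $x_1,x_2$ are two such nearest points, then

$$|x_2-x_1|^2=2\langle v_1-x_1,x_2-x_1\rangle\le2M|v_1-x_1|\,|x_2-x_1|^2,$$

so $x_1=x_2$ for small $\rho$. Where nearest points are unique throughout an open set disjoint from $S$, the distance function is $C^1$ [8, Th. 4.8]. Its gradient at $v(t)$ is $\nu$. The variational equation now shows that $v$ is $C^2$ near $t$, with

$$\ddot v(t)=\sigma+r^{-2}e+\Lambda\nu.$$

Let $y$ be a nearest point of $S$ to $w(t)$. Since $|y-x|=O(r^2)$, hypotheses (i) and (ii) give

$$\langle\nu,e\rangle=D-\langle\nu,y-x\rangle+\langle\nu,y-w\rangle\ge-O(r^4)-\Lambda r^2/4\ge-\Lambda r^2/2$$

for small $\rho$. Therefore

$$\langle\nu,\ddot v(t)\rangle\ge\langle\nu,\sigma\rangle+\Lambda/2. \tag{2.5}$$

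We next bound the same quantity from above. Because $t$ is a maximum point, $\langle\nu,\dot v(t)\rangle=0$, and so

$$\langle\nu,v(t+h)-v(t)\rangle=\tfrac12h^2\langle\nu,\ddot v(t)\rangle+o(h^2). \tag{2.6}$$

For small $h>0$ let $x_h$ be the nearest point of $S$ to $v(t+h)$, and put $\Delta:=v(t+h)-v(t)-(x_h-x)$. Maximality gives $|D\nu+\Delta|\le D$, that is,

$$|\Delta|^2\le2D\big[\langle\nu,x_h-x\rangle-\langle\nu,v(t+h)-v(t)\rangle\big]. \tag{2.7}$$

By (ii), (2.6), and the bounds on $\dot v$ and $\ddot v$, the bracket is at most $2M|\Delta|^2+O(h^2)$. For small $\rho$ we have $4MD\le1/2$, and hence $\Delta=O(rh)$. It follows that

$$|x_h-x-h\dot w(t)|\le|\Delta|+h|\dot e|+O(h^2)=O(rh)+O(h^2)\le\ell h,$$

provided that $\rho$, and then $h$, are small. Thus (iii) applies to $x_h$.

The bracket in (2.7) is nonnegative. Combining this with (iii) and (2.6), and letting $h\downarrow0$, we obtain

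$$\langle\nu,\ddot v(t)\rangle\le\langle\nu,\sigma\rangle+\Lambda/4.$$

This contradicts (2.5). ∎

We can now prove the main result.

**THEOREM 2.4:** *Let $g$ be $C^2$, let $C$ be admissible, and let $x_0\in F$. Suppose that (1.1) has an error bound along $(d,s)$. Then $F$ contains a $C^2$ arc $w$ with $w(0)=x_0$, $\dot w(0)=d$ and $\ddot w(0)=s$ if and only if*

$$g'(x_0)s+g''(x_0)dd\in T^2_C\big(g(x_0),g'(x_0)d\big).$$

**PROOF (necessity):** Expand $g(w(t))\in C$ to second order at $t=0$.

**(sufficiency):** Choose a closed ball $B\subset\Omega$ centered at $x_0$, let $L$ bound $|g''|$ on $B$, and put $S:=F\cap B$. Decrease $\gamma$ so that $\gamma\le1$ and $W:=W_\gamma$ lies in the concentric ball of half the radius. Then $S$ is closed, and (1.4) holds with $S$ in place of $F$. Put

$$M:=\max\{\kappa L,\ |d|+|s|+1\}.$$

*Step 1: normals.* Let $\nu$ be a unit normal to $S$ at $x\in S\cap W$, so that $x$ is nearest to some point $x+D\nu$. We use the usual exact penalty argument [5]. For all $y$,

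$$|y-x-D\nu|+\operatorname{dist}(y,S)\ge D,$$

with equality at $x$. As $W$ is open, $x$ is a local minimizer of $|y-x-D\nu|+\kappa\operatorname{dist}(g(y),C)$. The subdifferential chain rule gives

$$\nu=g'(x)^*\lambda,\qquad\lambda\in N_C(g(x)),\qquad|\lambda|\le\kappa.$$

Consequently, for $y\in S$,

$$\langle\nu,y-x\rangle\le\langle\lambda,g(y)-g(x)\rangle+\kappa L|y-x|^2\le M|y-x|^2. \tag{2.8}$$

By Lemmas 2.1 and 2.2, $S$ satisfies the secant estimate at each of its points for these pairs $(x,\nu)$.

We record how this yields hypothesis (iii) of Lemma 2.3. Let $w$ be a $C^{1,1}$ arc with $\|\ddot w\|\le M$ and $w(t_*)\in S$. Define

$$\sigma_{t_*}(t):=2(t-t_*)^{-2}\big[w(t)-w(t_*)-(t-t_*)\dot w(t_*)\big]. \tag{2.9}$$

Let $\tau_0$ be supplied by the secant estimate at $w(t_*)$ for both directions $\pm\dot w(t_*)$, with

$$R=M+1,\qquad\varepsilon=\Lambda/16. \tag{2.10}$$

Suppose that $0<\ell(t)\le\tau:=|t-t_*|\le\tau_0$, and that the closed ball of radius $\Lambda\ell(t)^2/32$ about $w(t)$ lies in $W$. The points $x,y$ in (iii) then satisfy (2.2), with direction $\pm\dot w(t_*)$ and increment $\pm h$, the sign being that of $t-t_*$. Hence

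$$\langle\nu,y-x\rangle\le\tfrac12h^2\big(\langle\nu,\sigma_{t_*}(t)\rangle+\Lambda/16+\Lambda/8\big). \tag{2.11}$$

Thus (iii) holds at $t$ with $\sigma_{t_*}(t)$ in place of $\sigma(t)$.

*Step 2: a first arc.* For $0<\beta<\gamma$, call $(u,a)$ a *$\delta$-pair on* $[0,\beta]$ if $u:[0,\beta]\to S$ is $C^{1,1}$, $a$ is continuous, and

$$u(0)=x_0,\qquad\dot u(0)=d,\qquad a(0)=s,\qquad\|\ddot u-a\|\le\delta.$$

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set

$$c_1:=5+16\|\dot\chi\|+8\|\ddot\chi\|,\qquad c_2:=5c_1+7,\qquad\delta_0:=\gamma/(1+2c_2).$$

Apply Lemma 2.3 on a short interval $[0,\beta_0]$, with $w=p$, $\sigma\equiv s$, $\ell(t)=t$ and $\Lambda=\delta_0/4$. By (1.3), Proposition 1.1 and (1.4), we have $\operatorname{dist}(p(t),S)=o(t^2)$, so (i) holds for small $\beta_0$. The balls occurring in (ii) and (iii) lie in $W$, so those hypotheses follow from (2.8) and (2.11), with $t_*=0$. We obtain a $\delta_0$-pair $(u_0,a_0)$ with $\|a_0-s\|\le\delta_0$.

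*Step 3: improvement of a pair.* Let $(u,a)$ be a $\delta$-pair on $[0,\bar\beta]$ satisfying

$$\|a-s\|+c_2\delta\le\gamma, \tag{2.12}$$

and let $0<\beta'<\bar\beta$. We shall construct a $(\delta/2)$-pair $(\tilde u,\tilde a)$ on $[0,\beta']$ with

$$\|\tilde a-a\|\le c_2\delta. \tag{2.13}$$

Put $\Lambda:=\delta/8$ and $s_0:=s$. For $0<t\le\beta'$, let $s_t$ be a cluster point of

$$2\tau^{-2}[u(t+\tau)-u(t)-\tau\dot u(t)]$$

as $\tau\downarrow0$. These quotients are weighted means of $\ddot u$, so $|s_t-a(t)|\le\delta$. Define the parabola

$$p_t(t+\tau):=u(t)+\tau\dot u(t)+\tfrac12\tau^2s_t.$$

Since $u$ is feasible, Taylor's theorem gives, at the time $t$,

$$g'(u)s_t+g''(u)\dot u\dot u\in T_C^2(g(u),g'(u)\dot u).$$

A cluster point of the same quotients as $\tau\uparrow0$ shows that $T_C^2(g(u),-g'(u)\dot u)$ is nonempty too. By Proposition 1.1 the two sets coincide, and

$$\operatorname{dist}\big(g(p_t(t+\tau)),C\big)=o(\tau^2)\quad\text{as }\tau\to0\text{ from either side}. \tag{2.14}$$

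This is the only use of reversibility in the proof. For $t=0$, (2.14) holds from the right by (1.3).

For each $t\in[0,\beta']$ choose $\tau_t>0$ with two properties. First, $|a(t')-a(t)|\le\delta/2$ whenever $|t'-t|\le\tau_t$. Second, $\tau_t$ can serve as $\tau_0$ in the secant estimate at $u(t)$, for the directions $\pm\dot u(t)$ and the constants (2.10). There is a partition

$$0=t_0<\dots<t_k=\beta',\qquad t_{j+1}-t_j<\tau_{t_j}+\tau_{t_{j+1}}.$$

Indeed, the set of points of $[0,\beta']$ reachable from $0$ by such a finite chain contains its supremum, and a chain ending before $\beta'$ can be extended.

On each interval $J=[\alpha,\beta]$ of the partition, any two values of $a$ differ by at most $2\delta$. Hence $|\ddot u-s_\alpha|\le4\delta$ and $|\ddot u-s_\beta|\le4\delta$ almost everywhere on $J$. For $0<\eta<(\beta-\alpha)/4$, put

$$w:=u+\chi\Big(\frac{t-\alpha}{\eta}\Big)(p_\alpha-u)+\chi\Big(\frac{\beta-t}{\eta}\Big)(p_\beta-u).$$

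We have $|p_\alpha-u|\le2\delta(t-\alpha)^2$ and $|\dot p_\alpha-\dot u|\le4\delta(t-\alpha)$, and likewise at $\beta$. Differentiating twice gives, for every such $\eta$,

$$\|\ddot w-a\|\le c_1\delta.$$

The pieces $w$ join to form a $C^{1,1}$ arc on $[0,\beta']$ with initial point $x_0$ and initial velocity $d$. By (2.12), $\|\ddot w-s\|\le\gamma$. Thus $\|\dot w\|,\|\ddot w\|\le M$ and $|w(t)-p(t)|\le\gamma t^2/2$. On $J$ take

$$\ell(t):=(t-\alpha)(\beta-t)/(\beta-\alpha).$$

Since $\ell(t)\le t$ and $\Lambda\le\gamma$, the balls occurring in Lemma 2.3 lie in $W$. In particular, (ii) holds by (2.8).

Choose a continuous $\zeta:J\to[0,1]$, equal to $1$ near $\alpha$ and to $0$ near $\beta$, such that $\zeta(t)>0$ only if $t-\alpha\le\tau_\alpha$, and $\zeta(t)<1$ only if $\beta-t\le\tau_\beta$. Using (2.9), put

$$\sigma:=\zeta\sigma_\alpha+(1-\zeta)\sigma_\beta.$$

This function is continuous on $J$, with $\sigma=\ddot w=s_\alpha$ near $\alpha$ and $\sigma=\ddot w=s_\beta$ near $\beta$. Each of its values is a weighted mean of $\ddot w$ over $J$. Therefore

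$$\|\sigma-a\|\le(c_1+2)\delta,\qquad\|\sigma-\ddot w\|\le(2c_1+2)\delta,\qquad\|\sigma\|\le M.$$

Hypothesis (iii) follows by taking a convex combination of the inequalities (2.11) for $t_*=\alpha$ and $t_*=\beta$.

It remains to check (i). On $[\alpha,\alpha+2\eta]$, the point $w(t)$ lies on the segment joining $u(t)\in S$ to $p_\alpha(t)$. For small $\eta$ this segment lies in $B$. The error bound, convexity of $C$, and (2.14) give

$$\operatorname{dist}(w(t),S)\le\kappa\operatorname{dist}(g(p_\alpha(t)),C)+\kappa L|p_\alpha(t)-u(t)|^2=o\big((t-\alpha)^2\big).$$

The bound does not depend on $\eta$, and $\ell(t)\ge(t-\alpha)/2$ on this interval. The same reasoning applies at $\beta$, while elsewhere $w=u$ is feasible. Since $\rho(M,\Lambda)$ does not depend on $\eta$, hypothesis (i) holds when $\eta$ is small enough.

Lemma 2.3 now supplies $v$ and $b$ on each interval of the partition. At each $t_j$ we have $v=u$, $\dot v=\dot u$ and $b=s_{t_j}$. The pieces therefore join to form a pair $(\tilde u,\tilde a)$, which is a $(\delta/2)$-pair because $4\Lambda=\delta/2$. Finally,

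$$\|\tilde a-a\|\le(c_1+2)\delta+2\big[(2c_1+2)\delta+\Lambda\big]\le c_2\delta,$$

which is (2.13).

*Step 4: passage to the limit.* Let $\delta_j:=2^{-j}\delta_0$, and let $\beta_j$ decrease strictly from $\beta_0$ to $\beta_0/2$. Repeated use of Step 3 gives $\delta_j$-pairs $(u_j,a_j)$ on $[0,\beta_j]$ with $\|a_{j+1}-a_j\|\le c_2\delta_j$. Condition (2.12) holds at each stage, since

$$\|a_j-s\|+c_2\delta_j\le\delta_0+c_2\sum_{i\le j}\delta_i\le\gamma.$$

On $[0,\beta_0/2]$ the $a_j$ converge uniformly to a continuous function $a$ with $a(0)=s$, and $\|\ddot u_j-a\|\to0$. Hence the $u_j$ converge uniformly to

$$w(t):=x_0+td+\int_0^t(t-\tau)a(\tau)\,d\tau.$$

This arc is $C^2$ and has the required derivatives. It lies in $S$ because $S$ is closed. ∎

## 3. Applications: a characterization; Robinson's theorem; conic constraints

We first show that, among definable sets, the reversibility hypothesis is exactly the right one for systems that may use a set more than once.

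**THEOREM 3.1:** *For a definable closed convex set $C\subset\mathbb R^m$, the following are equivalent.*

(a) *$C$ is reversible.*

(b) *For every $k$, every $C^2$ system with values constrained to the product of $k$ copies of $C$, and every feasible point, each pair that satisfies (1.3) for that product and along which an error bound holds is realized.*

(c) *For every $C^2$ system $g(x)\in C\times C$ in two variables that is metrically subregular at a feasible point $x_0$, each pair satisfying (1.3) for $C\times C$ is realized.*

**PROOF:** Theorem 2.4 shows that (a) implies (b), and (c) is a special case of (b).

(c $\Rightarrow$ a): Suppose $C$ is not reversible. After a translation, and a change of sign of $d$ if necessary, we have $0\in C$ and vectors $d,s$ with

$$s\in T_C^2(0,d),\qquad s\notin T_C^2(0,-d)\ne\emptyset.$$

Both $d$ and $s$ lie in the span of $C$. We work in that span, so that $C$ has an interior point $v$. The origin is a boundary point, so there is $\mu$ with $\langle\mu,\cdot\rangle\ge0$ on $C$ and $\langle\mu,v\rangle=1$. As both second-order tangent sets are nonempty, $\langle\mu,d\rangle=0$ and $\operatorname{dist}(\xi d,C)=O(\xi^2)$ as $\xi\to0$ from either side.

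For $y$ near $0$, define

$$\varphi(y):=\min\{\eta\mid y+\eta v\in C\}.$$

The set on the right is a closed interval containing $1$, bounded below by $-\langle\mu,y\rangle$. Thus $\varphi$ is finite, convex and definable, and it is Lipschitz near $0$ with some constant $L>0$. Locally, $y\in C$ if and only if $\varphi(y)\le0$, and

$$\varphi(y+\eta v)=\varphi(y)-\eta,\qquad L^{-1}\max\{\varphi(y),0\}\le\operatorname{dist}(y,C)\le|v|\max\{\varphi(y),0\}. \tag{3.1}$$

Put $f(\xi):=\varphi(\xi d+\frac12\xi^2s)$. The preceding bounds show that $f(\xi)/\xi^2$ is bounded, so it has one-sided limits $a_+$ and $a_-$ at $0$. By (3.1) and the choice of $s$,

$$a_+\le0<a_-.$$

By (1.5), $f'(\xi)=2a_\pm\xi+o(\xi)$ and $f''(\xi)\to2a_\pm$ as $\xi\to0\pm$. Therefore $f$ is not $C^2$ near $0$, whereas $q(\xi):=f(\xi)+f(-\xi)$ is.

Let $\omega(t):=t^5\sin(1/t)$, with $\omega(0):=0$. This is a $C^2$ function. Writing $\xi=\omega(x_1)$, define near the origin of $\mathbb R^2$ the $C^2$ map

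$$g(x_1,x_2):=\Big(\xi d+\tfrac12\xi^2s+x_2v,\ \ -\xi d+\tfrac12\xi^2s+(q(\xi)-x_2)v\Big).$$

The values of $\varphi$ at its two components are $f(\xi)-x_2$ and $x_2-f(\xi)$. Hence the solution set $F$ of $g(x)\in C\times C$ is locally the graph of $f\circ\omega$, and

$$\operatorname{dist}(x,F)\le|x_2-f(\omega(x_1))|\le L\operatorname{dist}(g(x),C\times C).$$

The system is thus metrically subregular at the origin. Since $g(t,0)=O(t^5)$, the velocity $(1,0)$ and the acceleration $(0,0)$ satisfy (1.3).

If an arc $(w_1,w_2)$ realized this pair, then $f\circ\omega=w_2\circ w_1^{-1}$ would be $C^2$ on some interval $(0,\varepsilon)$. That interval contains a simple zero of $\omega$, near which $\omega$ is a $C^2$ diffeomorphism. Then $f$ would be $C^2$ near $0$, which it is not. So (c) fails. ∎

Robinson's theorem allows an arbitrary convex set, but restricts the pair $(d,s)$. With that same restriction, no hypothesis on the convex set is needed here either.

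**COROLLARY 3.2:** *Let $Q\subset\mathbb R^n$ be convex, not necessarily closed, let $H$ be $C^2$, and let $x_0\in Q\cap H^{-1}(0)$. Let $d\in Q-x_0$ and $s\in\operatorname{ri}T_Q(x_0)$. Suppose that for some $\kappa,\gamma>0$,*

$$\operatorname{dist}\big(x,(\operatorname{cl}Q)\cap H^{-1}(0)\big)\le\kappa\big(|H(x)|+\operatorname{dist}(x,Q)\big)\quad\text{on }W_\gamma. \tag{3.2}$$

*Then $(d,s)$ is realized by a $C^2$ arc in $Q\cap H^{-1}(0)$ if and only if*

$$H'(x_0)d=0,\qquad H''(x_0)dd+H'(x_0)s=0.$$

**PROOF (necessity):** Differentiate $H(w(t))=0$ twice.

**(sufficiency):** Let $A:=\operatorname{aff}Q$. We begin with the convexity argument of [15, Th. 2.3]. Since $s\in\operatorname{ri}T_Q(x_0)$, there is $\mu>0$ with $x_0+\mu s\in\operatorname{ri}Q$. For small $y\in A-x_0$ and small $t>0$, the point $p(t)+t^2y$ is a convex combination of the three points $x_0$, $x_0+d$ and $x_0+\mu(s+2y)$ of $Q$, the last two having weights $t$ and $t^2/(2\mu)$. After decreasing $\gamma$, we therefore have $W_\gamma\cap A\subset Q$.

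Orthogonal projection onto $A$ maps $W_\gamma$ into itself, so $\operatorname{dist}(x,Q)=\operatorname{dist}(x,A)$ on $W_\gamma$. By (3.2), the system $(H(x),x)\in\{0\}\times A$ has an error bound along $(d,s)$. An affine set is admissible, and the two displayed equations give (1.3) for this system. Theorem 2.4 yields an arc in $A\cap H^{-1}(0)$. For small $t>0$ it lies in $W_\gamma$, and hence in $Q$. ∎

Regularity is unchanged on passing to $\operatorname{cl}Q$, and it implies (3.2) on a whole neighborhood of $x_0$ [14]. Corollary 3.2 thus contains [15, Th. 2.3].

For cone reducible sets one can also prescribe the velocity alone. This gives a $C^2$ form of the Kuhn–Tucker arc qualification for nonlinear, second-order cone and semidefinite programs.

**COROLLARY 3.3:** *Let $g$ be $C^2$, let $C$ be cone reducible, and let (1.1) be metrically subregular at $x_0$. Then every $d$ with $g'(x_0)d\in T_C(g(x_0))$ is the initial velocity of a $C^2$ arc in $F$ starting at $x_0$.*

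**PROOF:** The proof of Proposition 1.1 shows that $T_C^2(g(x_0),g'(x_0)d)$ is nonempty, because $\Xi'$ is onto. Hence $\operatorname{dist}(g(x_0+td),C)=O(t^2)$, and there are feasible points $x_t=x_0+td+O(t^2)$. Any cluster point $s$ of $2t^{-2}(x_t-x_0-td)$ satisfies (1.3). Apply Theorem 2.4. ∎

We finish with further cones, for which cone reducibility is not assumed. Recall that a real homogeneous polynomial $P$ is *hyperbolic* in the direction $v$ if $P(v)\ne0$ and $\mu\mapsto P(y-\mu v)$ has only real roots for every $y$. Its closed *hyperbolicity cone* consists of the $y$ for which all these roots are nonnegative. By Gårding's theorem this cone is convex, and it contains $v$ in its interior.

**PROPOSITION 3.4:** *The following cones are definable and reversible:*

(a) *every closed hyperbolicity cone;*

(b) *the $p$-norm cones $\{(x,\eta)\mid\|x\|_p\le\eta\}$, for $1\le p\le\infty$;*

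(c) *the power cones $\{(x,y,z)\mid x,y\ge0,\ x^\theta y^{1-\theta}\ge|z|\}$, for $0<\theta<1$;*

(d) *the exponential cone $\operatorname{cl}\{(x,y,z)\mid y>0,\ ye^{x/y}\le z\}$.*

*Thus Theorem 2.4 applies to every finite product of these cones and cone reducible sets.*

**PROOF:** The cones in (a) are semialgebraic, and the others are definable by [16].

(a) Let $\mu_{\min}(y)$ be the least root. Then $y+\eta v\in C$ exactly when $\eta\ge-\mu_{\min}(y)$. Since $v$ is interior, $\operatorname{dist}(y,C)$ and $\max\{0,-\mu_{\min}(y)\}$ are bounded by multiples of each other.

Suppose that both sets $T_C^2(z,\pm d)$ are nonempty, fix $s$, and let $y(t):=z+td+\frac12t^2s$. Then $\operatorname{dist}(y(t),C)=O(t^2)$ for both signs of $t$. By Rellich's theorem, a monic polynomial with real roots and with coefficients real analytic in $t$ has roots that can locally be labelled as real analytic functions of $t$ (see [1]). Label the roots belonging to $y(t)$ in this way.

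A root vanishing at $t=0$ is bounded below by $-O(t^2)$ on both sides, so it has the form $b_it^2+O(t^3)$. The other roots stay positive. Membership of $s$ in either of the sets $T_C^2(z,\pm d)$ is therefore equivalent to the same condition, namely that all $b_i\ge0$.

For (b)–(d) we exhibit reductions to sharp sets, which suffice by (1.6). We use

$$K_q:=\Big\{(\xi,\eta)\;\Big|\;\eta\ge\sum_i|\xi_i|^q\Big\}\quad(1<q<2),\qquad K_{\log}:=\{(\xi,\eta)\mid\eta\ge0,\ \xi\le-\eta\log\eta\},$$

where $0\log0:=0$. Both are sharp. Indeed, if the second-order tangent sets at $0$ in the directions $\pm\bar d$ are nonempty, then the $\eta$-component of $\bar d$ is zero. The relation $\eta=O(t^2)$ forces $\xi=o(t)$ in $K_q$, and $\xi\le o(t)$ in $K_{\log}$. Applying this in both directions gives $\bar d=0$.

The cones in (b)–(d) are pointed, which settles the vertex. Interior points, and points near which the cone is given by one $C^2$ inequality with nonzero gradient, are also settled. The remaining cases are these.

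(b) For $p=1$ and $p=\infty$ the cone is polyhedral. For $2\le p<\infty$ its boundary is $C^2$ away from the vertex. For $1<p<2$, let $I$ index the zero coordinates of $x$ at the boundary point considered. Then $\Xi=(x_I,\ \eta^p-\sum_{i\notin I}|x_i|^p)$ is a reduction to $K_p$.

(c) Near $(\bar x,0,0)$ with $\bar x>0$, the cone is given by $yx^{\theta/(1-\theta)}\ge|z|^q$, where $q=1/(1-\theta)$. For $q\ge2$ this is a $C^2$ inequality. For $q<2$, the map $\Xi=(z,\ yx^{\theta/(1-\theta)})$ is a reduction to $K_q$. The points $(0,\bar y,0)$ are treated in the same way.

(d) Where $x<0$, the cone is given by $y\ge0$ and $z\ge\psi(x,y)$, with $\psi=ye^{x/y}$ for $y>0$ and $\psi=0$ for $y\le0$. The function $\psi$ is $C^\infty$ there, so the cone reduces to an orthant. Near $(0,0,\bar z)$ with $\bar z>0$, the map $\Xi=(x-y\log z,\ y)$ is a reduction to $K_{\log}$. ∎

Not every cone used in optimization is reversible. Let $C$ be the semialgebraic cone of copositive matrices of any order at least two, that is, of symmetric matrices whose quadratic forms are nonnegative on the nonnegative orthant. In terms of matrix units, put $Z:=E_{22}$ and $Y:=E_{12}+E_{21}$.

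For $t>0$ the matrix $Z+tY$ has nonnegative entries, so $0\in T_C^2(Z,Y)$. The matrix $Z-tY+t^2E_{11}$ is positive semidefinite, so $T_C^2(Z,-Y)\ne\emptyset$. But the quadratic form of $Z-tY$ takes the value $-t^2$ at $(1,t,0,\dots,0)$, so $0\notin T_C^2(Z,-Y)$. By Theorem 3.1, there is a metrically subregular $C^2$ system of two copositivity constraints, in two variables, with a pair satisfying (1.3) that no $C^2$ feasible arc realizes.

The converse in Theorem 3.1 uses both definability and the second copy of $C$. We make no claim that reversibility is necessary without them.

## REFERENCES

[1] D. Alekseevsky, A. Kriegl, M. Losik and P. W. Michor, Choosing roots of polynomials smoothly. Israel J. Math. 105 (1998), pp. 203–233.

[2] R. Andreani, G. Haeser, M. da Rosa and T. P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373.

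[3] R. Andreani, G. Haeser, L. M. Mito and H. Ramírez, A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881.

[4] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[5] F. H. Clarke, Optimization and Nonsmooth Analysis. Wiley, New York, 1983.

[6] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge, 1998.

[7] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions. Appl. Math. Optim. 21 (1990), pp. 265–287.

[8] H. Federer, Curvature measures. Trans. Amer. Math. Soc. 93 (1959), pp. 418–491.

[9] H. Gfrerer, J. J. Ye and J. Zhou, Second-order optimality conditions for non-convex set-constrained optimization problems. arXiv:1911.04076.

[10] C. T. Le, On directional second-order tangent sets of analytic sets and applications in optimization. arXiv:2601.09991.

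[11] A. S. Lewis, A. Nicolae and T. Tian, Local geometry of feasible regions via smooth paths. arXiv:2408.06984.

[12] H. Lewy and G. Stampacchia, On the regularity of the solution of a variational inequality. Comm. Pure Appl. Math. 22 (1969), pp. 153–188.

[13] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis. arXiv:1909.00241.

[14] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), pp. 497–513.

[15] S. M. Robinson, Local structure of feasible sets in nonlinear programming, Part I: Regularity. Technical Summary Report 2459, Mathematics Research Center, University of Wisconsin–Madison, 1982.

[16] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996), pp. 1051–1094.
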